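# A Median Formula and the Degrees of Freedom of the Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**Gunter and Zhu (2007) showed that the divergence of the support vector regression (SVR) fit equals the number of data points on the elbows of the loss. In this letter, we give a shorter proof by showing that each fitted value, as a function of its own response, is a median of five numbers. We also determine exactly where the divergence formula holds.**

## 1 Introduction

The support vector regression (SVR) is a standard method for estimating a function from noisy data (Vapnik, 1995). Tuning it requires a measure of the complexity of the fit, and a convenient one is obtained by counting certain data points. This letter is about the proof that the count is correct.

We first recall the method. Let $(\boldsymbol x_1,y_1),\dots,(\boldsymbol x_n,y_n)$ be the training data, and fix $\epsilon>0$ and $\lambda>0$. As in Gunter and Zhu (2007), the kernel matrix $\boldsymbol K=(K(\boldsymbol x_i,\boldsymbol x_j))$ is positive definite. The SVR solves

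$$
\min_{\beta_0,\boldsymbol\theta}\ \sum_{j=1}^n|y_j-f(\boldsymbol x_j)|_\epsilon+\frac1{2\lambda}\boldsymbol\theta^{\mathsf T}\boldsymbol K\boldsymbol\theta,
\qquad
f(\boldsymbol x)=\beta_0+\frac1\lambda\sum_{j=1}^n\theta_jK(\boldsymbol x,\boldsymbol x_j),
\tag{1.1}
$$

where $|r|_\epsilon=\max(|r|-\epsilon,0)$. Write $f_i$ for the $i$th fitted value and $r_i=y_i-f_i$ for its residual. The right and left elbows are $\mathcal E_{\mathcal R}=\{i:r_i=\epsilon\}$ and $\mathcal E_{\mathcal L}=\{i:r_i=-\epsilon\}$, and $\mathcal E$ is their union. The main theorem of Gunter and Zhu states that

$$
\sum_{i=1}^n\frac{\partial f_i}{\partial y_i}=|\mathcal E_{\mathcal R}|+|\mathcal E_{\mathcal L}|
\tag{1.2}
$$

whenever $\lambda$ is not an event point of the solution path (see section 3).

Their proof is modeled on the lasso analysis of Zou, Hastie, and Tibshirani (2007). It solves the linear system of the elbow points, proves by compactness that $\boldsymbol\theta$ is continuous in $\boldsymbol y$, and deduces that the classification of all $n$ points is locally constant. Li, Liu, and Zhu (2007) take the same route for kernel quantile regression. Dinuzzo, Neve, De Nicolao, and Gianazza (2007) study the sensitivity of the SVR through pseudoresiduals, which give one equation for each coefficient in terms of the others. Each of these arguments works with a coupled system for the coefficients.

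Equation 1.2, however, asks only how each $f_i$ responds to its own $y_i$. Starting from this observation, we obtain two results:

- With the other responses fixed, $f_i$ is the median of $y_i-\epsilon$, $y_i+\epsilon$, and three constants. Differentiating the median gives equation 1.2. No linear system is solved, and neither the continuity of $\boldsymbol\theta$ nor the local constancy of the classification is needed.
- The proof covers every $\boldsymbol y$ at which equation 1.2 is true, including those at which the optimal intercept is not unique.

The ingredients have precedents. The scalar median identity is a variant of a formula of Li and Osher (2009); we prove it directly, because their differentiability and strict convexity assumptions are not available here. Reducing the effect of one observation to a scalar problem is familiar, in approximate form, from leave-one-out analysis (El Karoui, 2013). Our three constants resemble the dual thresholds of Gibbs, Cherian, and Candès (2025) for quantile regression. The insensitivity of a fit to a response away from the kinks of the loss goes back at least to Koenker and Bassett (1978). What we add is the exact reduction for the SVR and the resulting proof of equation 1.2.

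A small example shows the idea. Take $n=3$, $\boldsymbol K=\boldsymbol I$, $\epsilon=1$, $\lambda=1/2$, $y_1=2$, and $y_2=-2$, and use the largest optimal intercept. Then

$$
f_3=\operatorname{median}\{-3,\ 0,\ 5,\ y_3-1,\ y_3+1\}.
\tag{1.3}
$$

The graph has three flat pieces joined by two ramps of slope one. The ramps lie over $[-4,-1]$ and $[1,6]$, which is exactly where the third point is on an elbow.

Section 2 reduces the SVR to a problem in one variable. Section 3 states the results, and section 4 discusses their scope. The proofs are in the appendix.

## 2 Reduction to One Variable

**2.1 Problem Setup.** Criterion 1.1 is convex and coercive, so its solutions form a nonempty compact convex set. They all share the same $\boldsymbol\theta$, because the penalty is strictly convex in $\boldsymbol\theta$.

A pair $(\beta_0,\boldsymbol\theta)$ is optimal if and only if the loss has subgradients $v_j$ at the residuals $r_j$ with $\sum_jv_j=0$ and $\boldsymbol K\boldsymbol v=\boldsymbol K\boldsymbol\theta$. Since $\boldsymbol K$ is invertible, this gives the usual Karush-Kuhn-Tucker conditions:

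$$
\sum_{j=1}^n\theta_j=0,\qquad \theta_j\text{ is a subgradient of }|\cdot|_\epsilon\text{ at }r_j\text{ for every }j.
\tag{2.1}
$$

In particular, $|\theta_j|\le1$ for all $j$, and *a point off the elbows has $\theta_j\in\{-1,0,1\}$.*

**2.2 The Intercept.** The optimal values of $\beta_0$ form an interval, which may have positive length (Burges & Crisp, 2000). Following Gunter and Zhu (2007, section 2.2), we use an end point. We take the largest; the smallest is handled by replacing $\boldsymbol y$ with $-\boldsymbol y$.

With this choice, *some point is always on an elbow.* Otherwise the criterion would be affine in $\beta_0$ near its minimum, hence constant there, and $\beta_0$ could be increased.

**2.3 The Profile.** Fix an index $i$ and the responses $y_j$, $j\ne i$. Delete the $i$th loss term, and minimize the rest with the fit at $\boldsymbol x_i$ held at $t\in\mathbb R$:

$$
g(t)=\min_{\beta_0,\boldsymbol\theta}\Big\{\sum_{j\ne i}|y_j-f(\boldsymbol x_j)|_\epsilon+\frac1{2\lambda}\boldsymbol\theta^{\mathsf T}\boldsymbol K\boldsymbol\theta\ :\ f(\boldsymbol x_i)=t\Big\}.
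\tag{2.2}
$$

This problem does not involve $y_i$. Eliminating $\beta_0$ through the constraint leaves a strictly convex, coercive function of $\boldsymbol\theta$, so the minimizer is unique for each $t$.

The function $g$ is finite and convex, being a partial minimum of a convex function. Its left derivative $g'_-$ is therefore nondecreasing and left continuous (Rockafellar, 1970, theorem 24.1). Hence there are constants $a_{-1}\le a_0\le a_1$ in $[-\infty,\infty]$, not depending on $y_i$, such that for every real $t$,

$$
g'_-(t)\le s\iff t\le a_s,\qquad s=-1,0,1.
\tag{2.3}
$$

## 3 Degrees of Freedom

For responses with common variance $\sigma^2$, the degrees of freedom of a fit are $\mathrm{df}=\sum_i\operatorname{cov}(f_i,y_i)/\sigma^2$. The theory of Stein (1981) relates this quantity to the divergence in equation 1.2. The divergence formula itself is deterministic, and to state it we need the notion of an event.

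Along the solution path, an event occurs when a point joins or leaves the elbows while another point is there. Its coefficient is then $-1$, $0$, or $1$. Accordingly, we call $\lambda$ an *event point* for $\boldsymbol y$ if

$$
|\mathcal E|\ge2\quad\text{and}\quad\theta_i\in\{-1,0,1\}\text{ for some }i\in\mathcal E,
\tag{3.1}
$$

and we write $\mathcal N_\lambda$ for the set of such $\boldsymbol y$. Away from event points, Gunter and Zhu (2007, section A.3) take every elbow coefficient to satisfy $0<|\theta_i|<1$. Every $\boldsymbol y$ covered by their argument thus lies outside $\mathcal N_\lambda$.

**Lemma 1.** *Fix $i$ and $y_j$, $j\ne i$. For every $y_i\in\mathbb R$,*

$$
f_i=\operatorname{median}\{a_{-1},\ a_0,\ a_1,\ y_i-\epsilon,\ y_i+\epsilon\}.
\tag{3.2}
$$

*Two values of $y_i$ that give the same $f_i$ give the same solution $(\beta_0,\boldsymbol\theta)$.*

**Theorem 1.** *Let $\lambda>0$ and $\boldsymbol y\in\mathbb R^n\setminus\mathcal N_\lambda$. Then $\partial f_i/\partial y_i$ equals $1$ for $i\in\mathcal E$ and $0$ for $i\notin\mathcal E$. Consequently,*

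$$
\sum_{i=1}^n\frac{\partial f_i}{\partial y_i}=|\mathcal E_{\mathcal R}|+|\mathcal E_{\mathcal L}|.
$$

Sections A.1 and A.2 prove these two statements. The remaining two are complements and are not used in that proof. The first shows that the excluded set is negligible, as in lemma 1 of Gunter and Zhu, and that it cannot be reduced.

**Proposition 1.** *For every $\lambda>0$, (a) the set $\mathcal N_\lambda$ is contained in finitely many hyperplanes, and (b) at every $\boldsymbol y\in\mathcal N_\lambda$, the divergence is either undefined or smaller than $|\mathcal E|$.*

**Corollary 1.** *If $\boldsymbol y\sim N(\boldsymbol\mu,\sigma^2\boldsymbol I)$, then $|\mathcal E_{\mathcal R}|+|\mathcal E_{\mathcal L}|$ is an unbiased estimate of $\mathrm{df}$.*

We add two remarks on conventions. First, Gunter and Zhu also describe event points as the values of $\lambda$ at which the classification of the data changes. For degenerate data, this description must be understood to include condition 3.1. In example 1.3 with $y_3=1$, the solution is $\beta_0=0$ and $\boldsymbol\theta=(\lambda,-\lambda,0)$ for all $0<\lambda<1$. The classification does not change at $\lambda=1/2$, yet $f_3$ has a corner at $y_3=1$. By proposition 1b, no definition of an event point can make equation 1.2 valid at more $\boldsymbol y$ than theorem 1 does.

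Second, if the optimal intercept is unique at $\boldsymbol y\notin\mathcal N_\lambda$, the rule for choosing it nearby is immaterial. Any choice of $f_i$ lies between the two extreme choices, which have the same value and the same derivative in $y_i$ at $\boldsymbol y$.

## 4 Discussion

We have obtained the divergence formula from one convex minimization on the real line. The saving comes from asking only for the diagonal of the Jacobian. The argument does not compute $\partial f_i/\partial y_j$ for $j\ne i$, for which the elbow system remains the natural tool.

The proof also covers fits with a single elbow point, whose coefficient is necessarily $-1$, $0$, or $1$. Such fits occur at the start of the solution path, and in example 1.3 when $4<y_3<6$. An argument based on $0<|\theta_i|<1$ does not apply to them.

Finally, equation 3.2 uses only that $g$ is a finite convex function free of $y_i$, and that $f_i$ is the largest minimizer of $g(t)+|y_i-t|_\epsilon$. It therefore holds for singular kernel matrices and other convex penalties whenever these two conditions are met. In that generality, $\partial f_i/\partial y_i$ is still the indicator of $i\in\mathcal E$, except possibly at the six values $y_i=a_s\pm\epsilon$.

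## Appendix: Proofs

**A.1 Proof of Lemma 1.** Minimize criterion 1.1 first with $f(\boldsymbol x_i)=t$ fixed, and then over $t$. The first stage is problem 2.2, which has a unique minimizer and does not involve $y_i$. Thus $f_i$ determines $(\beta_0,\boldsymbol\theta)$, which is the second assertion.

The second stage minimizes the convex function $g(t)+|y_i-t|_\epsilon$. By our choice of intercept, $f_i$ is its largest minimizer. Hence $t\le f_i$ exactly when its left derivative at $t$ is nonpositive.

Let $k\in\{0,1,2\}$ count how many of the numbers $y_i\pm\epsilon$ are at least $t$. The left derivative of $t\mapsto|y_i-t|_\epsilon$ is $1-k$, so by equation 2.3,

$$
t\le f_i\iff g'_-(t)\le k-1\iff t\le a_{k-1}.
$$

The last inequality says that at least $3-k$ of $a_{-1},a_0,a_1$ are at least $t$. Equivalently, at least three of the five numbers in equation 3.2 are at least $t$; that is, $t$ is at most their median. Since $t$ is arbitrary, $f_i$ is the median. ∎

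**A.2 Proof of Theorem 1.** Vary $y_i$ alone. By lemma 1, $f_i$ is continuous in $y_i$, and at every $y_i$ we have $f_i\in\{a_{-1},a_0,a_1\}$ or $r_i\in\{-\epsilon,\epsilon\}$.

These alternatives cannot both hold at $\boldsymbol y\notin\mathcal N_\lambda$. Suppose that $f_i=a_s$ and $i\in\mathcal E$, and replace $y_i$ by $a_s+2s\epsilon$. The median in equation 3.2 is still $a_s$, so the solution is unchanged. Point $i$ now has residual $2s\epsilon$ and is off the elbows. Therefore $\theta_i\in\{-1,0,1\}$ by section 2.1, and some $j\ne i$ is on an elbow by section 2.2. Neither $\theta_i$ nor $r_j$ has changed, so condition 3.1 holds at $\boldsymbol y$, a contradiction.

Thus one alternative fails at $\boldsymbol y$, and by continuity it fails for nearby $y_i$ as well. The other then holds throughout an interval around $y_i$, and a continuous function with finitely many values on an interval is constant. If $i\notin\mathcal E$, then $f_i$ is locally constant and $\partial f_i/\partial y_i=0$. If $i\in\mathcal E$, then $r_i=y_i-f_i$ is locally constant and $\partial f_i/\partial y_i=1$. Summing over $i$ finishes the proof. ∎

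**A.3 Proof of Proposition 1.** (a) Let $\boldsymbol y\in\mathcal N_\lambda$, take $i$ as in condition 3.1, and put $A=\mathcal E\setminus\{i\}\ne\emptyset$. Record $\mathcal E$, $i$, the residuals $r_j=\pm\epsilon$ for $j\in\mathcal E$, and the values $\theta_j\in\{-1,0,1\}$ for $j\notin A$. Only finitely many records are possible.

Given the record, the identities

$$
y_j=r_j+\beta_0+(\boldsymbol K\boldsymbol\theta)_j/\lambda,\qquad j\in\mathcal E,
$$

express $\boldsymbol y_{\mathcal E}$ as a fixed affine function of the $|\mathcal E|$ variables $(\beta_0,\boldsymbol\theta_A)$. These variables satisfy $\sum_j\theta_j=0$, a nontrivial equation because $A\ne\emptyset$. So $\boldsymbol y_{\mathcal E}$ lies in an affine subspace of dimension at most $|\mathcal E|-1$, and $\boldsymbol y$ lies in a hyperplane determined by the record.

(b) Let $J_j$ be the set of residuals at which $\theta_j$ is a subgradient of the loss. It is $(-\infty,-\epsilon]$, $[-\epsilon,\epsilon]$, or $[\epsilon,\infty)$ when $\theta_j$ is $-1$, $0$, or $1$, respectively. Otherwise it is $\{-\epsilon\}$ or $\{\epsilon\}$. Call $j$ *blocking* if $r_j$ is the lower end point of $J_j$. Blocking points are on the elbows, and every point with noninteger $\theta_j$ is blocking. By conditions 2.1 and the uniqueness of $\boldsymbol\theta$, an optimal intercept is the largest one exactly when some point is blocking.

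For $\boldsymbol y\in\mathcal N_\lambda$, we can choose a blocking point $j$ and an elbow point $i\ne j$ with integer $\theta_i$. If some $\theta_j$ is not an integer, take that $j$ and the $i$ of condition 3.1. Otherwise take any blocking $j$ and any other elbow point $i$.

Move $y_i$ slightly, so that $r_i$ enters the interior of $J_i$. The same $(\beta_0,\boldsymbol\theta)$ satisfies conditions 2.1, and $j$ is still blocking, so the fit does not change. Hence $\partial f_i/\partial y_i$ is $0$ if it exists. By equation 3.2, every other term of the divergence is $0$ off the elbows and, if it exists, at most $1$ on them. The divergence is therefore undefined or at most $|\mathcal E|-1$. ∎

**A.4 Proof of Corollary 1.** Stein's identity states that $E[(Z-m)\varphi(Z)]=\sigma^2E[\varphi'(Z)]$ when $Z\sim N(m,\sigma^2)$ and $\varphi$ is Lipschitz (Stein, 1981, lemma 1).

The fit is measurable in $\boldsymbol y$, since conditions 2.1 and the existence of a blocking point describe the graph of the solution by a finite Boolean combination of linear inequalities. Because $|\theta_j|\le1$ and some point is on an elbow, $|f_i|\le\max_j|y_j|+c$ for a constant $c$. So the covariances exist, and Fubini's theorem applies.

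By equation 3.2, $f_i$ is 1-Lipschitz in $y_i$. Applying Stein's identity conditionally on the other responses gives $\operatorname{cov}(f_i,y_i)=\sigma^2E[\partial f_i/\partial y_i]$. By theorem 1 and proposition 1a, this equals $\sigma^2P(i\in\mathcal E)$. Summing over $i$ gives $\mathrm{df}=E|\mathcal E|$. ∎

## References

Burges, C. J. C., & Crisp, D. J. (2000). Uniqueness of the SVM solution. In *Advances in neural information processing systems, 12* (pp. 223–229). Cambridge, MA: MIT Press.

Dinuzzo, F., Neve, M., De Nicolao, G., & Gianazza, U. P. (2007). On the representer theorem and equivalent degrees of freedom of SVR. *Journal of Machine Learning Research, 8*, 2467–2495.

El Karoui, N. (2013). *Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: Rigorous results*. arXiv:1311.2445.

Gibbs, I., Cherian, J. J., & Candès, E. J. (2025). *Correcting the coverage bias of quantile regression*. arXiv:2511.00820.

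Gunter, L., & Zhu, J. (2007). Efficient computation and model selection for the support vector regression. *Neural Computation, 19*(6), 1633–1655.

Koenker, R., & Bassett, G. (1978). Regression quantiles. *Econometrica, 46*, 33–50.

Li, Y., Liu, Y., & Zhu, J. (2007). Quantile regression in reproducing kernel Hilbert spaces. *Journal of the American Statistical Association, 102*, 255–268.

Li, Y., & Osher, S. (2009). A new median formula with applications to PDE based denoising. *Communications in Mathematical Sciences, 7*(3), 741–753.

Rockafellar, R. T. (1970). *Convex analysis*. Princeton, NJ: Princeton University Press.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics, 9*(6), 1135–1151.

Vapnik, V. (1995). *The nature of statistical learning theory*. New York: Springer-Verlag.

Zou, H., Hastie, T., & Tibshirani, R. (2007). On the "degrees of freedom" of the lasso. *Annals of Statistics, 35*(5), 2173–2192.
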